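# Exact Minimax Rates for the Unilateral Dependence Measure from Replicated Readings

Claude

*Autonomous unpublished manuscript*

**Abstract:** The unilateral dependence measure $o(X,Y)$ is the gain in Onicescu's information energy of $X$ when $Y$ is known. Caţaron, Andonie and Chueh remark that it is estimated more precisely when $X$ is read several times at each value of $Y$. We determine how far this improvement goes. Let the readings be conditionally independent, with conditional densities on $[0,1]^d$ in a known Hölder–Zygmund ball of smoothness $s$ and radius greater than one. No regularity in $y$ is assumed. With $N$ readings in total, at most $n$ values of $Y$ and at most $m$ readings per value, where $2\le m,n\le N\le nm$, the minimax root mean squared error has order
$$n^{-1/2}+(Nm)^{-2s/(4s+d)}+\mathbf 1\{s=d/4\}\,N^{-1/2}\log N .$$
The lower bound covers every sequential design. Suppose instead that the densities are uniformly bounded but smooth only in mean square over $Y$, that $s<d/4$, and that only $N$ is limited. The rate is then $(N^{-1}\log N)^{4s/(4s+d)}$ for sequential designs and $(N^{-1}\log^{3/2}N)^{4s/(4s+d)}$ for designs fixed in advance.

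**Keywords:** information energy, nonsymmetric dependence measure, minimax lower bound, replication, sequential design.

## 1 Introduction

Consistency does not tell an experimenter how many observations to take, or where to take them. Both questions arise when a dependence measure is estimated by holding one variable fixed and reading the other repeatedly. Every additional reading at an old value of $Y$ could have been spent on a new value.

We study this choice for the measure considered by Caţaron, Andonie and Chueh [4]. Let $f_X$ be the density of $X$, let $f_y$ be its conditional density given $Y=y$, and let $\|\cdot\|$ be the $L^2$ norm. The information energy is $IE(X)=\|f_X\|^2$, and
$$o(X,Y)=IE(X|Y)-IE(X)=E\|f_Y\|^2-\|f_X\|^2 . \tag{1}$$
Equation (9) of [4] combines separate energy estimates, one for each value of $Y$. Section 5.2 of that paper, on sensor data, observes that more readings per value give more precision, but gives no rate. Earlier work suggests two ways of finding one.

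**Strategy I.** One can view (1) as a quadratic functional of a density. From $N$ independent readings of an $s$-smooth density, $IE(X)$ has minimax rate $N^{-1/2}+N^{-4s/(4s+d)}$, with no logarithm at $s=d/4$ [1], [2], [11]. In (1), however, each value of $Y$ may have its own unrelated density.

**Strategy II.** One can view (1) as a nested expectation. For the variance of a scalar conditional mean, a bounded number of readings per value gives the rate $N^{-1/2}$ [15]; see also [17]. Multilevel Monte Carlo handles other functionals by mixing small and large groups [5], [6]. Lower bounds for sequential replication are known for mixtures of coins [12], for the distribution of a conditional mean and its functionals [16], [18], and for convex penalties of a conditional mean [19]. The papers [16] and [19] also separate fixed from sequential designs. In these problems the quantity of interest in each group is a mean. Here it is the energy of an entire density.

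**Contributions.** We find the minimax rate for $o(X,Y)$, up to constants, from conditionally independent readings on $[0,1]^d$. If all $f_y$ lie in a Hölder–Zygmund ball, the rate under the three budgets $2\le m,n\le N\le nm$ is
$$\rho(N,n,m)=n^{-1/2}+(Nm)^{-2s/(4s+d)}+\mathbf 1\{s=d/4\}\,N^{-1/2}\log N . \tag{2}$$
We also treat uniformly bounded densities whose smoothness norm is controlled only in mean square. When only $N$ is limited, the rates are as follows.

| Smoothness and design | $s<d/4$ | $s=d/4$ | $s>d/4$ |
|---|---|---|---|
| uniform, fixed or sequential | $N^{-4s/(4s+d)}$ | $N^{-1/2}\log N$ | $N^{-1/2}$ |
| mean square, sequential | $(N^{-1}\log N)^{4s/(4s+d)}$ | $N^{-1/2}\log N$ | $N^{-1/2}$ |
| mean square, fixed | $(N^{-1}\log^{3/2}N)^{4s/(4s+d)}$ | $N^{-1/2}\log N$ | $N^{-1/2}$ |

Under uniform smoothness, $o(X,Y)$ can therefore be estimated as fast as $IE(X)$, except at $s=d/4$, where every design loses a logarithm. Groups of equal size give at best $N^{-4s/(8s+d)}$. To our knowledge, no minimax rate for (1) under replication was previously available. The main new tool is Lemma 2, which bounds the evidence that a stopped sample can give about a fine perturbation of a density.

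Section 2 sets up the model. Section 3 proves the lower bounds, and Section 4 constructs matching estimators. Section 5 draws consequences for experiments, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Background

### 2.1 Replication designs

Fix $d\ge1$, $s>0$ and $B>1$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on these parameters. Put
$$\gamma=2s/d,\qquad D_l=2^{ld},\qquad r=\lfloor s\rfloor+1 .$$
For a continuous function on $[0,1]^d$, the Hölder–Zygmund norm is
$$\|f\|_s=\|f\|_\infty+\sup_{x,v}|v|^{-s}|\nabla_v^rf(x)|,$$
where $\nabla_vf(x)=f(x+v)-f(x)$ and both $x$ and $x+rv$ lie in the cube. For noninteger $s$ it is equivalent to the usual Hölder norm.

Let $Y$ have any distribution on $[0,1]$. We consider two classes of models:
$$\mathcal U:\ \|f_y\|_s\le B\text{ for all }y;\qquad\quad \mathcal M:\ \|f_y\|_\infty\le B\text{ for all }y,\quad E\|f_Y\|_s^2\le B^2 .$$
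Then $\mathcal U\subset\mathcal M$, and $0\le o(X,Y)\le B$ on both.

There are $n$ independent *groups*. Group $i$ consists of a copy $Y_i$ of $Y$ and a stream $X_{i1},X_{i2},\dots$ of readings, which are independent with density $f_{Y_i}$ given $Y_i$.

A *sequential design* sees $Y_1,\dots,Y_n$ and a random seed. At each step it uses everything seen so far either to stop or to choose a group and take its next reading. The final numbers of readings $T_i$ must satisfy
$$T_i\le m,\qquad \sum_{i=1}^nT_i\le N .$$
The design is *fixed* if the $T_i$ do not depend on the readings. We assume $2\le m,n\le N\le nm$.

The minimax root mean squared errors over a class $\mathcal F$ are denoted by $R^{\rm seq}_{\mathcal F}(N,n,m)$ and $R^{\rm fix}_{\mathcal F}(N,n,m)$. The infimum is over both design and estimator, so $R^{\rm seq}\le R^{\rm fix}$. We write $R(N)$ for $R(N,N,N)$.

### 2.2 Projection estimation of the IE

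The estimator in [4] uses $k$-th nearest neighbor distances. (For fixed $k$, its factor $k$ should be $k-1$; see [13].) We use instead the projection statistics of [11], which are unbiased for a part of the energy even in a group of two readings.

Let $\Pi_l$ be the orthogonal projection onto functions that are polynomials of degree less than $r$ on each of the $D_l$ dyadic cubes of side $2^{-l}$. Set $\Pi_{-1}=0$. Let $K_l$ be the kernel of $\Pi_l$, and $H_l$ that of the projection $\Delta_l=\Pi_l-\Pi_{l-1}$. Both kernels are bounded by $CD_l$, and their absolute integrals in either variable are bounded by $C$.

By Whitney's theorem [3], $f$ is uniformly within $C\|f\|_s2^{-ls}$ of a polynomial of degree less than $r$ on each such cube. Hence, for models in $\mathcal M$,
$$\|f_y-\Pi_lf_y\|^2\le C\|f_y\|_s^2D_l^{-\gamma},\qquad \theta_l(y):=\|\Delta_lf_y\|^2\le\min\{B,\ C\|f_y\|_s^2D_l^{-\gamma}\}. \tag{3}$$

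From $k\ge2$ readings of one group, form
$$U_{l,k}=\frac1{k(k-1)}\sum_{a\ne b}H_l(X_a,X_b).$$
Hoeffding's variance formula gives
$$E[U_{l,k}\mid Y=y]=\theta_l(y),\qquad Var[U_{l,k}\mid Y=y]\le C\Big(\frac{\theta_l(y)}k+\frac{D_l}{k^2}\Big). \tag{4}$$
In the same way, $\sum_{l\le l'}U_{l,k}$, whose kernel is $K_{l'}$, has conditional variance at most $C(1/k+D_{l'}/k^2)$.

## 3 Lower bounds for replication designs

We first reduce a design that moves among many groups to a stopping rule for a single group. Lee and Valiant [12] give a reduction of this kind for coins. We need a version for Fisher information.

Let $Q_\eta$, $\eta_0\le\eta\le\eta_1$, be distributions on a fixed finite set of positive continuous densities. Their weights are positive and polynomial in $\eta$, and their mean density is the constant $1$. The family is *admissible* for $\mathcal U$ if all these densities satisfy $\|f\|_s\le B$. It is admissible for $\mathcal M$ if they are bounded by $B$ and $E_\eta\|f\|_s^2<B^2$.

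Draw $f$ from $Q_\eta$, and then draw a stream of readings from $f$. Let $p_{\eta,t}$ be the density of the first $t$ readings, and put
$$\dot\ell_t=\partial_\eta\log p_{\eta,t},\qquad \vartheta(\eta)=E_\eta\|f-1\|^2 .$$

**Lemma 1.** *Let the family be admissible for $\mathcal F$. Suppose that $E_\eta\dot\ell_T^2\le E_\eta\phi(T)$ for every $\eta$ and every bounded stopping time $T$. Suppose also that $\sum_i\phi(T_i)\le I$ for every allocation within the budget, and that $(\eta_1-\eta_0)^2I\le1$. Then*
$$R^{\rm seq}_{\mathcal F}\ge|\vartheta(\eta_1)-\vartheta(\eta_0)|/4 .$$
*For the same bound on $R^{\rm fix}_{\mathcal F}$, it suffices to consider constant $T$.*

**Proof:** See the Appendix. □

Our perturbations are the usual bumps with random signs [10], [2]. Fix a nonzero $C^\infty$ function $\psi$ with compact support in the open unit cube, $\int\psi=0$ and $|\psi|\le1$. For $D=D_l$, let $\psi_1,\dots,\psi_D$ be its copies of the same height on the dyadic cubes. A *perturbation of type* $(D,\delta)$ is
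$$h=\delta\sum_{j=1}^D\sigma_j\psi_j,$$
with independent uniform signs $\sigma_j$. It satisfies
$$\|h\|^2=\|\psi\|^2\delta^2,\qquad |\nabla_v^rh|\le C\delta\min\{1,(2^l|v|)^r\},\qquad \|h\|_s^2\le C\delta^2D^\gamma . \tag{5}$$
We call $\tau=\sqrt D/\delta^2$ its *detection time*. The next lemma shows that evidence for $h$ accumulates only quadratically before time $\tau$, whatever the stopping rule.

**Lemma 2.** *Let $X_1,X_2,\dots$ be independent with density $f_0\ge1/2$, and let $h$ have type $(D,\delta)$ with $\delta\le1/4$. Put*
$$\Lambda_t=E_\sigma\prod_{i\le t}\Big(1+\frac{h(X_i)}{f_0(X_i)}\Big),\qquad G(x)=\frac{(x-1)^2}{x+1}.$$
*For every bounded stopping time $T$,*
$$E\,G(\Lambda_T)\le C\,E\min\{1,T/\tau\}^2, \tag{6}$$
$$E\big[(\tau/T)^{1/2}G(\Lambda_T);\ 1\le T\le\tau\big]\le C\,E\min\{1,T/\tau\}^{3/2}. \tag{7}$$

**Proof:** See the Appendix. □

One family will be used several times. Take perturbations $h_j$ with amplitudes $\delta_j\le1/4$ and detection times $\tau_j$, and weights $\pi_j>0$ with sum $\bar\pi\le1/2$. For $\eta\in[1/2,1]$, let $f=1+h_j$ with probability $\eta\pi_j$, and let $f=1$ otherwise. We call this the *mixture family*.

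Let $E_*$ denote expectation under uniform readings, and let $\Lambda_t^{(j)}$ be the ratio of Lemma 2 for $h_j$ and $f_0=1$. Then
$$p_{\eta,t}=1+\eta W_t,\qquad W_t=\sum_j\pi_j(\Lambda^{(j)}_t-1)\ge-\tfrac12 .$$
We have $1+\eta W_t\ge(2+W_t)/3$ and $p_{\eta,t}\ge1/2$. Since $G$ is convex and $G(1)=0$, inequality (6) gives
$$E_\eta\dot\ell_T^2=E_*\frac{W_T^2}{1+\eta W_T}\le3E_*G(1+W_T)\le3\sum_j\pi_jE_*G(\Lambda_T^{(j)})\le CE_\eta\sum_j\pi_j\min\{1,T/\tau_j\}^2. \tag{8}$$
If the family is admissible and $I$ bounds $\sum_i\phi(T_i)$, we can apply Lemma 1 on a subinterval of length $\min\{1/2,I^{-1/2}\}$. This yields
$$R\ge c\min\{1,I^{-1/2}\}\sum_j\pi_j\delta_j^2 . \tag{9}$$

Below, $c_0$ is a sufficiently small constant.

**Theorem 3** (*Lower Bound under Uniform Smoothness*)**.** *For $2\le m,n\le N\le nm$, we have $R_{\mathcal U}^{\rm seq}(N,n,m)\ge c\rho(N,n,m)$.*

**Proof:** We obtain the three terms of (2) in turn.

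*The number of groups.* Use the mixture family with a single perturbation of type $(1,c_0)$ and weight $1/2$. It is admissible by (5). By (8) we may take $I=Cn$, so (9) gives $cn^{-1/2}$.

*The size of the groups.* Let $D$ be the smallest $D_l$ with $D^{1+2\gamma}\ge Nm$. Use a single perturbation of type $(D,c_0D^{-\gamma/2})$ and weight $1/2$, which is again admissible. Since $\sum_iT_i^2\le Nm\le\tau^2$, we may take $I=C$. Then (9) gives
$$cD^{-\gamma}\asymp(Nm)^{-2s/(4s+d)} .$$

*The critical smoothness.* Let $s=d/4$. We may assume that $N$ is large, because the first term covers bounded $N$. Take independent perturbations $h_l$ of type $(D_l,\delta_l)$ with $\delta_l=c_02^{-ls}$, so that $\tau_l=D_l/c_0^2$. Use all levels $l$ with $\tau_l\le N$. Their number is $\nu\asymp\log N$.

For $0\le\eta\le1/(4\sqrt N)$, let
$$f=1+\sum_lb_lh_l,\qquad P(b_l=1)=q_l=\tfrac12+\eta\sqrt{\tau_l}\in[\tfrac12,\tfrac34],$$
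where the $b_l\in\{0,1\}$ are independent of each other and of the signs. Since
$$\sum_l2^{-ls}\min\{1,(2^l|v|)^r\}\le C|v|^s,$$
(5) gives $\|f-1\|_s\le Cc_0$. Thus the family is admissible, and we may also assume $\sum_l\delta_l\le1/4$. Cross terms have mean zero, so
$$\vartheta'(\eta)=\|\psi\|^2\sum_l\sqrt{\tau_l}\,\delta_l^2=c_0\|\psi\|^2\nu . \tag{10}$$

Every level contributes equally to (10). We show that the information per reading nevertheless stays bounded. Let $\mathcal A_T$ be the $\sigma$-field of the stopped stream. Then
$$\dot\ell_T=\sum_l\sqrt{\tau_l}\,u_l,\qquad u_l=E_\eta\Big[\frac{b_l-q_l}{q_l(1-q_l)}\,\Big|\,\mathcal A_T\Big],\qquad |u_l|\le4 .$$
The score vanishes when $T=0$. For $T\ge1$, the levels with $\tau_l<T$ contribute at most $C\sqrt T$ in absolute value. For the others, use the Cauchy–Schwarz inequality and $\sum_{\tau_l\ge T}(T/\tau_l)^{1/2}\le C$. We obtain
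$$\dot\ell_T^2\le CT+C\sum_l\tau_l\,g_l(T)u_l^2,\qquad g_l(T)=(\tau_l/T)^{1/2}\,\mathbf 1\{1\le T\le\tau_l\}.$$

Fix $l$ and condition also on the bits and signs of all other levels. By Jensen's inequality this can only increase $E_\eta[g_l(T)u_l^2]$. Put $f_0=1+\sum_{l'\ne l}b_{l'}h_{l'}$, and let $\Lambda_t$ be the ratio of Lemma 2 for $h_l$. Bayes' formula replaces $u_l$ by
$$\frac{\Lambda_T-1}{1-q_l+q_l\Lambda_T}.$$
The denominator is the conditional density of the stopped stream relative to sampling from $f_0$. It is at least $(1+\Lambda_T)/4$, and in particular at least $1/4$. Apply (7) and average over the other levels:
$$E_\eta[g_l(T)u_l^2]\le4E\,E_{f_0}[g_l(T)G(\Lambda_T)]\le CE\,E_{f_0}\min\{1,T/\tau_l\}^{3/2}\le CE_\eta\min\{1,T/\tau_l\}^{3/2}.$$

The $\tau_l$ grow geometrically, so $\sum_l\tau_l\min\{1,T/\tau_l\}^{3/2}\le CT$. Hence $E_\eta\dot\ell_T^2\le CE_\eta T$, and we may take $I=CN$. Lemma 1 on $[0,c/\sqrt N]$, together with (10), gives $cN^{-1/2}\log N$. □

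The class $\mathcal M$ allows rare groups with strong perturbations. We now divide the dependence equally among about $\log N$ degrees of rarity.

**Theorem 4** (*Lower Bounds under Mean Square Smoothness*)**.** *If $s<d/4$, then*
$$R^{\rm seq}_{\mathcal M}(N)\ge c\Big(\frac{\log N}N\Big)^{\frac{4s}{4s+d}},\qquad R^{\rm fix}_{\mathcal M}(N)\ge c\Big(\frac{\log^{3/2}N}N\Big)^{\frac{4s}{4s+d}} .$$

**Proof:** By Theorem 3 we may assume that $N$ is large. Put $\kappa=1$ for sequential designs and $\kappa=3/2$ for fixed designs. Let $D$ be the smallest $D_l$ with $D^{1/2+\gamma}\ge N/\log^\kappa N$. Then $\mu=D^{-\gamma}$ has the order of the claimed bound.

Put $\nu=\lfloor\frac12\log_2(1/\mu)\rfloor\asymp\log N$. Use the mixture family with types $(D,\delta_j)$, where
$$\delta_j^2=c_0^22^{-j},\qquad \pi_j=2^j\mu/\nu,\qquad 1\le j\le\nu .$$
Then $\bar\pi\le2^{1-\nu}/\nu\le1/2$ and $\sum_j\pi_j\delta_j^2=c_0^2\mu$. By (5), $E_\eta\|f-1\|_s^2\le Cc_0^2$. Also $\|f-1\|_\infty\le c_0$, so the family is admissible for $\mathcal M$. In view of (9), it suffices to obtain $I\le C$. Observe that
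$$\pi_j=\beta\tau_j,\qquad \beta=\frac{c_0^2\mu}{\nu\sqrt D}\le\frac{C\nu^{\kappa-1}}N .$$

*Sequential designs.* Since $\tau_{j+1}=2\tau_j$,
$$\sum_j\pi_j\min\{1,T/\tau_j\}^2=\beta\sum_j\min\{\tau_j,T^2/\tau_j\}\le4\beta T .$$
By (8) we may take $I=C\beta N\le C$.

*Fixed designs.* Let $T=t\ge1$ be constant. If $h_j'$ is an independent copy of $h_j$, then
$$E_*(\Lambda_t^{(j)})^2=E(1+\langle h_j,h_j'\rangle)^t\le\cosh(t\delta_j^2/D)^D\le e^{t^2/(2\tau_j^2)} .$$
Write $W_t=W'+W''$, where $W'$ contains the terms with $\tau_j<t/\sqrt\nu$. Then
$$E_*|W'|\le2\sum_{\tau_j<t/\sqrt\nu}\pi_j\le\frac{4\beta t}{\sqrt\nu}.$$
For the remaining terms, the Cauchy–Schwarz inequality and $\sqrt e<2$ give
$$E_*(W'')^2\le\bar\pi\sum_{\tau_j\ge t/\sqrt\nu}\pi_j\frac{t^2}{\tau_j^2}e^{\nu/2}\le2\bar\pi\sqrt\nu\,e^{\nu/2}\beta t\le\frac{4\beta t}{\sqrt\nu}.$$
Finally,
$$G(1+W_t)\le\min\{|W_t|,W_t^2\}\le2|W'|+4(W'')^2 .$$
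The first inequality in (8) now gives $E_\eta\dot\ell_t^2\le C\beta t/\sqrt\nu$. Thus we may take $I=C\beta N/\sqrt\nu\le C$. □

## 4 The multilevel $o(X,Y)$ estimator

Our estimators follow the multilevel principle [5]: many small groups measure the large contributions to the energy, and a few large groups measure the small ones. They never use the values $Y_i$.

Some steps are common to all cases. Let $\varepsilon$ be $A$ times the rate to be proved, where $A$ is a large constant. In the constructions, $C$ does not depend on $A$. If $\varepsilon>1/2$, the estimate $0$ suffices. Otherwise, let $J$ be the smallest level with $D_J^{-\gamma}\le\varepsilon$. Each of our rates is at least $c\rho$, so
$$D_J^{-\gamma}\asymp\varepsilon,\qquad \varepsilon^{-2}\le\frac{Cn}{A^2},\qquad \frac{D_J}{\varepsilon^2}\le\frac{CNm}{A^2},\qquad J+1\le C\log N . \tag{11}$$
By (3) and Jensen's inequality, applying $\Pi_J$ to the densities changes each term of (1) by at most $C\varepsilon$.

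To estimate $\|\Pi_Jf_X\|^2$, take $k=\lfloor N/n\rfloor$ readings in each of $n'=\lfloor n/2\rfloor$ groups. Put $F_i=k^{-1}\sum_aK_J(\cdot,X_{ia})$, and average $\langle F_i,F_{i'}\rangle$ over $i\ne i'$. This average is unbiased.

The covariance operator of $F_i$ is $\Sigma_1+\Sigma_2/k$. The between-group part $\Sigma_1$ has trace at most $B$. The within-group part $\Sigma_2$ has rank at most $CD_J$ and operator norm at most $B$. By Hoeffding's formula and (11), the variance of the average is at most
$$C\Big(\frac1{n'}+\frac{D_J}{(n'k)^2}\Big)\le C\varepsilon^2 .$$

It remains to estimate $\sum_{l\le J}E\theta_l(Y)$ with mean squared error $C\varepsilon^2$, using at most $n/2$ further groups and $N/2$ readings. We divide the error among the levels with the weights
$$\omega_l=\frac1{(l+1)^2}+\frac1{(J+1-l)^2}+\frac1{J+1},\qquad\sum_{l=0}^J\omega_l\le5 .$$

**Theorem 5** (*Upper Bound under Uniform Smoothness*)**.** *For $2\le m,n\le N\le nm$, we have $R_{\mathcal U}^{\rm fix}(N,n,m)\le C\rho(N,n,m)$.*

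**Proof:** Put $k_l=\min\{m,\lceil2D_l^{1/2+\gamma}\rceil\}$. By (3) and (4), the unconditional variance of $U_{l,k_l}$ is at most
$$C\big(D_l^{-2\gamma}+D_l^{-\gamma}/k_l+D_l/k_l^2\big)\le CD_l/k_l^2 .$$
Average this statistic over $\lceil D_l/(k_l^2\omega_l\varepsilon^2)\rceil$ fresh groups, and sum over $l\le J$. The result is unbiased, with variance at most $C\varepsilon^2$. The quantity being rounded is at least $cD_J^{-2\gamma}/\varepsilon^2\ge c$, so rounding affects only constants.

The levels with $k_l=m$ use at most
$$\frac C{m\varepsilon^2}\sum_l\frac{D_l}{\omega_l}\le\frac{CD_J}{m\varepsilon^2}\le\frac{CN}{A^2}$$
readings. They therefore use at most $CN/(mA^2)\le Cn/A^2$ groups.

The other levels use at most $C\varepsilon^{-2}\sum_lD_l^{-2\gamma}/\omega_l\le Cn/A^2$ groups. Their number of readings is at most
$$\frac C{\varepsilon^2}\sum_{l\le J}\frac{D_l^{1/2-\gamma}}{\omega_l}\le\begin{cases}C\varepsilon^{-2},&\gamma>1/2,\\ C\varepsilon^{-2}(J+1)^2,&\gamma=1/2,\\ C\sqrt{D_J}/\varepsilon,&\gamma<1/2.\end{cases}$$
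Each of these is at most $CN/A$, by (2), (11) and $m\le N$. For large $A$ the design is within the budget. □

In $\mathcal M$, the energy $\theta_l(Y)$ can be much larger than its mean. We therefore screen each group before using its estimate. The sequential screen stops as soon as the evidence turns negative, an idea also used in [12]. Spreading the effort over a geometric sequence of thresholds is Levin's work investment strategy [8].

Fix a level $l$ and write
$$D=D_l,\quad L=l+1,\quad \mu=D^{-\gamma},\quad \theta=\theta_l(Y),\quad w_j=2^j\mu .$$
Let $j_*$ be the smallest $j\ge0$ with $w_j\ge1/L$. Then $j_*\le CL$ and $w_{j_*}\le1$.

**Lemma 6.** *There are statistics $Z_0,\dots,Z_{j_*}$, each computed from one group, such that for every model in $\mathcal M$,*
$$EZ_0=E\theta,\qquad\sum_{j=0}^{j_*}\frac{E(Z_j-\theta)^2}{w_j}\le C\mu .$$
*They can be constructed in either of two ways:*

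*(a) sequentially, with $Z_j$ using at most $C\sqrt D/w_j$ readings in expectation and never more than $C\sqrt D/\mu$;*

*(b) with $Z_j$ using a fixed number of readings, at most $C\sqrt{DL}/w_j$.*

**Proof:** See the Appendix. □

At the critical smoothness we let the levels share their readings.

**Lemma 7.** *Let $s=d/4$, $D_J\le CN$ and $\Theta=\sum_{l\le J}\theta_l(Y)$. Let $\lambda$ be the smallest odd integer with $\lambda\ge5\log_2N$, and put $k_j=2^j\lambda$. There are statistics $\tilde Z_j$, with $\tilde Z_0=0$ and $\tilde Z_j$ computed from $2k_j$ readings of one group, such that for every model in $\mathcal M$,*
$$\sum_{j\ge0:\,k_j\le N}k_jE(\tilde Z_j-\Theta)^2\le C\lambda .$$

**Proof:** See the Appendix. □

**Theorem 8** (*Upper Bounds under Mean Square Smoothness*)**.** *If $s<d/4$, both bounds of Theorem 4 are attained up to constants. If $s\ge d/4$, then $R^{\rm fix}_{\mathcal M}(N)\le C\rho(N,N,N)$.*

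**Proof:** Since $n=m=N$, only the readings need to be counted.

*The case $s\ne d/4$.* At level $l$, put $Z_{j_*+1}=0$ and $\zeta^2=\omega_l\varepsilon^2$. We have
$$E\theta=\sum_{j=0}^{j_*}E(Z_j-Z_{j+1}).$$
Estimate the $j$-th term by an average over fresh groups, computing both statistics within each group from separate readings. Use $\lceil w_j\mu/\zeta^2\rceil$ groups for $j<j_*$ and $\lceil\mu/\zeta^2\rceil$ groups for $j=j_*$. Rounding affects only constants, because $\mu^2\ge c\zeta^2$.

By Lemma 6, the terms with $j<j_*$ have total variance at most $C\zeta^2$. So does the last term, since $E\theta^2\le BE\theta\le C\mu$ implies $EZ_{j_*}^2\le C\mu$. Summing over $l$ gives an unbiased estimator with variance at most $C\varepsilon^2$.

Put $\kappa=1$ for construction (a) and $\kappa=3/2$ for (b). Each term with $j<j_*$ uses at most $CL^{\kappa-1}\sqrt D\mu/\zeta^2$ readings in expectation. The last term uses at most $L$ times this bound, because $w_{j_*}\ge1/L$. The expected total is therefore at most
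$$\frac C{\varepsilon^2}\sum_{l\le J}\frac{(l+1)^\kappa D_l^{1/2-\gamma}}{\omega_l}\le\begin{cases}C\varepsilon^{-2},&\gamma>1/2,\\ C\varepsilon^{-1-1/(2\gamma)}\log^\kappa N,&\gamma<1/2.\end{cases}$$
This is at most $CN/A$, which proves the claims for fixed designs when $s\ne d/4$.

For the sequential design with $\gamma<1/2$, the budget must hold with probability one. If the procedure asks for more than $N/2$ readings, stop it and report $0$. The numbers of readings in different groups are independent, and each is bounded by
$$b=CD_J^{1/2+\gamma}\le\frac{CN}{A\log N}.$$
For large $A$ their sum has mean at most $N/(2e^2)$. By Chernoff's inequality, the probability of stopping early is at most $e^{-N/(2b)}\le1/N$. This adds at most $B^2/N\le C\varepsilon^2$ to the mean squared error.

*The case $s=d/4$.* Use Lemma 7 and write $V_j=E(\tilde Z_j-\Theta)^2$. For $j\ge1$, average $\tilde Z_j-\tilde Z_{j-1}$ over $n_j=\lfloor N/(6\lambda k_j)\rfloor$ fresh groups. Sum these averages up to the last index $j'$ with $n_{j'}\ge1$. Such an index exists because $\varepsilon\le1/2$ and $A$ is large.

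A group uses at most $3k_j$ readings and $j'\le\lambda$, so the total is at most $N/2$. The variance is at most
$$\sum_{j=1}^{j'}\frac{2(V_j+V_{j-1})}{n_j}\le\frac{C\lambda^2}N .$$
The squared bias is at most $V_{j'}\le C\lambda/k_{j'}\le C\lambda^2/N$. □

We can now collect the bounds.

**Theorem 9** (*Minimax Rates*)**.** *Let $d\ge1$, $s>0$ and $B>1$. For $2\le m,n\le N\le nm$,*
$$R^{\rm seq}_{\mathcal U}(N,n,m)\asymp R^{\rm fix}_{\mathcal U}(N,n,m)\asymp\rho(N,n,m).$$
*If $s\ge d/4$, then $R^{\rm seq}_{\mathcal M}(N)\asymp R^{\rm fix}_{\mathcal M}(N)\asymp\rho(N,N,N)$. If $s<d/4$, then*
$$R^{\rm seq}_{\mathcal M}(N)\asymp\Big(\frac{\log N}N\Big)^{\frac{4s}{4s+d}},\qquad R^{\rm fix}_{\mathcal M}(N)\asymp\Big(\frac{\log^{3/2}N}N\Big)^{\frac{4s}{4s+d}} .$$

**Proof:** Combine Theorems 3, 4, 5 and 8 with $\mathcal U\subset\mathcal M$ and $R^{\rm seq}\le R^{\rm fix}$. □

## 5 Applications

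Throughout this section the class is $\mathcal U$.

### 5.1 Equal replication

Suppose that exactly $m\ge2$ readings are taken at each of $n$ values of $Y$. These data contain everything that any design with budget $(nm,n,m)$ could see. By Theorem 9, the best estimator has error of order
$$n^{-1/2}+(nm^2)^{-2s/(4s+d)} . \tag{12}$$
The logarithmic term is absorbed, since (12) is at least $(nm)^{-1/3}$ when $s=d/4$.

This makes the remark in [4] precise. For given $n$, additional readings improve the order of the error until $m\asymp n^{d/(8s)}$, and no further. For a given total $N=nm$, the best choice is $m\asymp N^{d/(8s+d)}$, with error $N^{-4s/(8s+d)}$. Equal replication thus misses the optimal rate by a power of $N$ for every $s$ and $d$.

### 5.2 Sensor data

In a sensor experiment, $m$ is limited by the time for which $Y$ can be held constant. By (2), the rate $N^{-1/2}$ is attainable exactly when $s>d/4$, $n\asymp N$, and $m$ is at least of order $N^{d/(4s)}$.

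For a scalar sensor with $s=1$, two readings per value give $N^{-2/5}$, and the best equal replication gives $N^{-4/9}$. The design of Theorem 5 gives $N^{-1/2}$ with groups of size at most of order $N^{1/4}$. No design limited to groups of smaller order achieves this rate.

## 6 Conclusion

With conditionally independent replicates, $o(X,Y)$ can be estimated at a polynomial rate without any regularity in $y$. We determined this rate under uniform smoothness for all three budgets, and under mean square smoothness for a total budget. In the first class, unequal group sizes are necessary for the best rate, and sequential decisions gain at most a constant factor. In the second class, they gain a factor of order $(\log N)^{2s/(4s+d)}$ when $s<d/4$. Our designs use $s$ and $B$; unknown smoothness and serially dependent readings are not covered.

## Appendix

### Proof of Lemma 1

First suppose that the densities of the $n$ streams are drawn independently from $Q_\eta$, independently of uniform labels $Y_i$. Condition on the labels and the seed, so that the design is deterministic. Relative to uniform readings, the observed record has density $\prod_ip_{\eta,T_i}$, with each factor evaluated on its own stream. Its Fisher information is
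$$-\sum_iE_\eta\,\partial_\eta^2\log p_{\eta,T_i}=\sum_iE_\eta\Big[\dot\ell_{T_i}^2-\frac{\partial^2_\eta p_{\eta,T_i}}{p_{\eta,T_i}}\Big].$$

Condition on all streams except the $i$-th. Whether the design ever asks for $X_{i,t+1}$ then depends only on $X_{i1},\dots,X_{it}$. So $T_i$ is a bounded stopping time, and it is constant for a fixed design.

For any bounded stopping time, $E_*p_{\eta,T}=1$. Differentiating twice gives $E_\eta[\partial_\eta^2p_{\eta,T}/p_{\eta,T}]=0$. The Fisher information is therefore at most $E_\eta\sum_i\phi(T_i)\le I$.

It follows that the total variation distance between the records at $\eta_0$ and $\eta_1$ is at most $\frac12(\eta_1-\eta_0)\sqrt I\le\frac12$. Hence every estimator satisfies
$$E_{\eta_0}|\hat o-\vartheta(\eta_0)|+E_{\eta_1}|\hat o-\vartheta(\eta_1)|\ge\tfrac12|\vartheta(\eta_1)-\vartheta(\eta_0)|. \tag{13}$$

Now let $Y$ be uniform on $[0,1]$. Divide this interval into $M$ equal parts, and assign to each part an independent conditional density drawn from $Q_\eta$. Let $M\to\infty$.

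With probability tending to one, the $Y_i$ fall in different parts. Given such labels, the streams have the law considered above. By the law of large numbers, the random model belongs to $\mathcal F$ with probability tending to one, and its value of $o(X,Y)$ tends to $\vartheta(\eta)$ in probability. We may assume $\hat o\in[0,B]$. Passing to the limit, each expectation in (13) is at most the maximal root mean squared error of $\hat o$ over $\mathcal F$. □

### Proof of Lemma 2

Put $q_j=\delta\psi_j/f_0$. These functions have disjoint supports, with $|q_j|\le1/2$ and $Eq_j(X_1)=0$. Define $\Gamma_t\in\mathbb R^D$ by $\Gamma_{tj}=\sum_{i\le t}\operatorname{artanh}q_j(X_i)$. Averaging over the signs gives
$$\Lambda_t=\prod_j\frac12\Big[\prod_{i\le t}(1+q_j(X_i))+\prod_{i\le t}(1-q_j(X_i))\Big].$$
Consequently
$$\Lambda_{t+1}=\Lambda_t(1+\xi),\qquad \xi=\sum_j\tanh(\Gamma_{tj})\,q_j(X_{t+1}).$$
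We have $|\xi|\le1/2$. Given the past $\mathcal A_t$, the variable $\xi$ has mean zero and second moment at most $2\delta^2|\Gamma_t|^2/D$. Since $G''(x)=8/(1+x)^3$ is decreasing and $x^2G''(x/2)$ is bounded, Taylor's formula gives
$$E[G(\Lambda_{t+1})\mid\mathcal A_t]-G(\Lambda_t)\le C\delta^2|\Gamma_t|^2/D . \tag{14}$$

Write $\Gamma_t=M_t+tb$, where $b=E\Gamma_1$. The martingale $M_t$ has increments of norm at most $C\delta$. Also $|b_j|\le E|q_j(X_1)|^3\le4\delta^3/D$, so $|b|\le4\delta/\tau$. Thus
$$|\Gamma_t|^2\le2|M_t|^2+C\delta^2\qquad(t\le\tau).$$

Put $T'=\min\{T,\lfloor\tau\rfloor\}$ and $M^*=\max_{t\le T'}|M_t|$. The Burkholder–Davis–Gundy inequality in Hilbert space [14] states that
$$E(M^*)^p\le C_pE\Big(\sum_{t\le T'}|M_t-M_{t-1}|^2\Big)^{p/2},$$
with $C_p$ independent of the dimension. Hence $E(M^*)^p\le C\delta^pE(T')^{p/2}$ for $p=3,4$.

Let $\alpha\in\{0,1/2\}$ and $c_t=\max\{t,1\}^{-\alpha}$. Since $c_t$ is nonincreasing and $G\ge0$,
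$$c_{t+1}G(\Lambda_{t+1})-c_tG(\Lambda_t)\le c_{t+1}\big[G(\Lambda_{t+1})-G(\Lambda_t)\big].$$
Sum over $t<T'$ and use (14) and $G(\Lambda_0)=0$. Then apply Hölder's inequality with exponents $(2-\alpha)/(1-\alpha)$ and $2-\alpha$:
$$E[c_{T'}G(\Lambda_{T'})]\le\frac{C\delta^2}DE\big[(T')^{1-\alpha}\big((M^*)^2+\delta^2\big)\big]\le\frac C{\tau^2}E(T')^{2-\alpha}. \tag{15}$$
Taking $\alpha=1/2$ and multiplying by $\sqrt\tau$ proves (7).

For (6), note that $G(x)=x-3+4/(1+x)$ and $E\Lambda_T=E\Lambda_{T'}=1$. Therefore
$$EG(\Lambda_T)\le EG(\Lambda_{T'})+4P(T>\tau).$$
Now use (15) with $\alpha=0$. □

### Proof of Lemma 6

Put $k_j=\lceil2\sqrt D/w_j\rceil$ and $v_j=w_j^2+\theta w_j/\sqrt D$. By (4), $U_{l,k_j}$ has conditional variance at most $Cv_j$.

Let $Z_0=U_{l,k_0}$. For $j\ge1$ let $Z_j=S_jU_{l,k_j}$, where the screen $S_j\in\{0,1\}$ is computed from separate readings of the same group. We will arrange that, for a large constant $C_1$,
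$$P(S_j=1\mid Y)\le C(\mu/w_j)^2\ \text{ if }\theta\le w_j,\qquad P(S_j=0\mid Y)\le Cv_j/\theta^2\ \text{ if }\theta\ge2C_1w_j. \tag{16}$$

The conditional mean squared error of $Z_j$ is at most $Cv_jP(S_j=1\mid Y)+\theta^2P(S_j=0\mid Y)$. Considering the two ranges in (16) and the range between them, we get
$$E[(Z_j-\theta)^2\mid Y]\le C\big(\min\{\theta,w_j\}^2+\theta w_j/\sqrt D+\mu^2\big).$$
This also holds for $j=0$. Divide by $w_j$ and sum over $j$. Since $j_*+1\le CL\le C\sqrt D$, the result is at most $C(\theta+\mu)$. Its expectation is at most $C\mu$ by (3). It remains to construct the screens.

*(a) The sequential screen.* Compute successive copies of $U_{l,k_j}$ from fresh readings. Each votes $+1$ if it is at least $C_1w_j$, and $-1$ otherwise. Stop with $S_j=0$ as soon as the sum of the votes is negative. If this has not happened after $2j$ votes, set $S_j=1$.

Suppose $\theta\le w_j$. For large $C_1$, Chebyshev's inequality bounds the probability of a positive vote by $1/16$. The sum of $t$ votes is then nonnegative with probability at most $2^t16^{-t/2}=2^{-t}$. Hence $P(S_j=1\mid Y)\le4^{-j}=(\mu/w_j)^2$, and the expected number of votes is at most $2$.

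Suppose $\theta\ge2C_1w_j$. A negative vote has probability $p\le Cv_j/\theta^2$, which is at most $1/4$ for large $C_1$. The walk ever becomes negative with probability $p/(1-p)\le2p$. This proves (16).

By Markov's inequality, the unconditional expected number of votes is at most
$$2+2jP(\theta>w_j)\le2+Cj2^{-j}\le C .$$
The total number of readings never exceeds $(2j+1)k_j\le C\sqrt D/\mu$.

*(b) The fixed screen.* Put $k=\lceil2\sqrt{DL}/w_j\rceil$ and $S_j=\mathbf 1\{U_{l,k}\ge C_1w_j\}$.

We use the following inequality [7], [9]. Let $X_1,\dots,X_k$ be independent with law $P$, and let $g$ be a bounded symmetric kernel with $Eg(x,X_1)=0$ for all $x$. Put $\varsigma^2=\sup_xEg(x,X_1)^2$, and let $\|g\|_{\rm op}$ be its operator norm on $L^2(P)$. For $u\ge1$, with probability at least $1-Ce^{-u}$,
$$\Big|\sum_{a\ne b}g(X_a,X_b)\Big|\le C\big(k\varsigma\sqrt u+k\|g\|_{\rm op}u+\sqrt k\,\varsigma u^{3/2}+\|g\|_\infty u^2\big).$$

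Given $Y=y$, the degenerate part $g$ of $H_l$ satisfies $\varsigma^2\le CD$ and $\|g\|_\infty\le CD$. Also $\|g\|_{\rm op}\le B$, because $\Delta_l$ is a projection and $f_y\le B$. The linear part of $U_{l,k}-\theta$ is twice an average of the variables $\Delta_lf_y(X_a)-\theta$. These are bounded by $C$ and have variance at most $B\theta$, so Bernstein's inequality applies. With probability at least $1-Ce^{-u}$,
$$|U_{l,k}-\theta|\le C\Big(\sqrt{\frac{\theta u}k}+\frac uk+\frac{\sqrt{Du}}k+\frac{\sqrt D\,u^{3/2}}{k^{3/2}}+\frac{Du^2}{k^2}\Big).$$

Take $u=1+2\log(1/\mu)\le CL$. For $1\le j\le j_*$ we have $w_j<2/L$. Since $L\le D$, this gives $k\ge L^2$. Each of the last four terms is thus at most $Cw_j$, and
$$|U_{l,k}-\theta|\le C\big(\sqrt{\theta w_j}+w_j\big)$$
with probability at least $1-C\mu^2$. For large $C_1$, both error probabilities in (16) are therefore at most $C\mu^2$. This implies (16), since $\mu\le w_j\le1$ and $\theta\le B$. □

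### Proof of Lemma 7

Condition on $Y$. For $l\le J$ put $a_l=\sqrt{D_l}\,\theta_l(Y)$, and let $a^*=\max_la_l$. By (3), $Ea^*\le C$.

Fix $j\ge1$ and write $k=k_j$. Split the first $k$ readings into $\lambda$ equal blocks, and let $\hat\theta_l$ be the median of the statistics $U_{l,2^j}$ of the blocks. Put $t_l=C_2\lambda\sqrt{D_l}/k$. For large $C_2$, (4) and Chebyshev's inequality show that a block misses $\theta_l$ by more than $\theta_l/2+t_l$ with probability at most $1/16$. So, outside an event of probability at most $(J+1)2^{-\lambda}\le CN^{-4}$,
$$|\hat\theta_l-\theta_l|\le\theta_l/2+t_l\qquad\text{for all }l\le J. \tag{17}$$

Define
$$\hat a=\max_{l\le J}\sqrt{D_l}\,(\hat\theta_l-t_l)_+,\qquad \tilde Z_j=\sum_{l\le J:\ D_l\le\hat ak}U_{l,k},$$
where the sum is computed from the other $k$ readings. Since $|\tilde Z_j|\le CN$, the failure of (17) contributes at most $CN^{-2}$ to the mean squared error.

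Assume (17). Then $\hat a\le3a^*/2$, so the variance of $\tilde Z_j$ given the first $k$ readings is at most $C(1+a^*)/k$. Moreover,
$$\theta_l\ge8t_l\quad\Longrightarrow\quad a_l\le4\hat a . \tag{18}$$

The absolute bias is the sum of $\theta_l$ over the omitted levels. For $i\in\mathbb Z$, let class $i$ consist of the levels with $2^i\le a_l<2^{i+1}$. For a nonempty class, let $l(i)$ be its smallest level.

The omitted levels in classes with $2^i\le4\hat a$ contribute at most
$$\sum_{D_l>\hat ak}8\hat aD_l^{-1/2}\le C\sqrt{a^*/k}.$$
Any other class $i$ contributes at most $\sum_{l\ge l(i)}2^{i+1}D_l^{-1/2}\le C\theta_{l(i)}$. By (18), such a class satisfies
$$k<k(i):=8C_2\lambda\sqrt{D_{l(i)}}\big/\theta_{l(i)} .$$
Thus the absolute bias is at most $C\sqrt{a^*/k_j}+Ce_j$, where $e_j=\sum_i\theta_{l(i)}\mathbf 1\{k_j<k(i)\}$ depends only on $Y$.

The $k_j$ double at each step, so Minkowski's inequality gives
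$$\Big(\sum_jk_je_j^2\Big)^{1/2}\le\sum_i\big(2k(i)\theta_{l(i)}^2\big)^{1/2}\le C\sum_{i:\,2^i\le a^*}\sqrt{\lambda2^i}\le C\sqrt{\lambda a^*}.$$
There are at most $\lambda$ indices with $k_j\le N$, and $j=0$ contributes $k_0\Theta^2\le B^2\lambda$. Altogether,
$$\sum_{j:\,k_j\le N}k_jE[(\tilde Z_j-\Theta)^2\mid Y]\le C\lambda(1+a^*).$$
Taking expectations completes the proof. □
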